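# Greedy Noisy Bayesian Active Diagnosis: A Short Proof via Gini Impurity and a Counterexample with Persistent Faults

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper revisits the guarantees stated by Yong and Ozay for greedy discrete state estimation with a measurement budget, persistent sensor faults and stochastic noise. Their main result has three parts, one for each of three reward functions. We prove two parts from first principles with the factor $1-1/e$, which improves one of them. The proof consists of two bounds on the square of an average and two short inductions. The remaining part is false as stated: with a single fault-prone sensor, the greedy policy can earn an arbitrarily small fraction of the optimum. We prove a corrected version of that part under an additional assumption.**

## I. Introduction

In active diagnosis, a decision maker learns about a hidden state by choosing a limited number of measurements, each in the light of the earlier readings. Yong and Ozay [1] study this problem when the readings are affected both by faults that stay fixed and by noise that is drawn afresh. For three rewards $f_{\rm I},f_{\rm II},f_{\rm III}$, their Theorems 2, 3 and 4 assert that the greedy policy attains the fractions $1-e^{-1/\zeta_{\rm I}}$, $1-e^{-1/\zeta_{\rm II}}$ and $1-e^{-1}$ of the optimum. The factors $\zeta_{\rm I},\zeta_{\rm II}\ge1$ depend on the instance.

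*Related Work.* The recursion behind the constant $1-1/e$ goes back to Nemhauser, Wolsey and Fisher [2]. Golovin and Krause [3] extended it to adaptive submodular rewards by concatenating truncated policies. They also showed, by a derivative computation, that noiseless version space reduction is such a reward. Derivative computations remain in use in recent self-contained treatments of related objectives [4]. The closest result to ours is that of Cuong et al. [5], who obtain $1-1/e$ for the *policy Gibbs error* by passing to a noiseless model and applying [3]. Their objective is the expected value of $f_{\rm III}$, so what we contribute for this reward is the proof and not the constant.

The argument in [1] also passes to a noiseless model, whose objects carry entire noise sequences. It then invokes the weak adaptive submodularity of a group-based reward [6, Prop. 2]. Fujii and Sakaue [7, App. G.2] found a counterexample to that proposition. The failure of a sufficient condition does not by itself decide the greedy guarantee, so our example bounds the approximation ratio directly. It uses the familiar trap for greedy decision trees in which information is hidden in a parity (see, e.g., [8]).

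*Contributions.* We prove [1, Thms. 3 and 4] at full strength, with $\zeta_{\rm II}$ replaced by $1$. The whole argument is in Appendix A. It needs no enlarged state space, derivatives, policy concatenation or theorem on adaptive submodularity. Its ingredients are the classical concavity [9] and chain rule [10] of Gini impurity, both derived below in a line.

We do not prove [1, Thm. 2]: we show that it is false. Under an additional assumption, we recover its constant for uniform priors exactly and its general constant to first order in $1/\zeta_{\rm I}$.

## II. Motivation: A Voltmeter with Reversed Leads

Suppose we want the sign of a voltage, but the leads of the meter may be reversed. Measuring the unknown voltage rules out neither sign, and neither does measuring a known reference. Together, the two measurements settle the question.

The reward $f_{\rm I}$ counts only eliminated states, so it gives no credit for either measurement alone. The rewards $f_{\rm II}$ and $f_{\rm III}$ give credit for any reading that could not be predicted with certainty. This difference accounts for the results below.

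## III. Problem Formulation

The sets of states $\mathcal X$, fault modes $\mathcal Q$, noise modes $\mathcal W$, actions $\mathcal V$ and readings $\mathcal Y$ are finite. A pair $(x,q)$ is drawn once from a prior $\rho(x,q)=\mathbb P[x]\,\mathbb P[q|x]$. Action $v_t$ produces the reading $y_t=\mu(v_t,x,q,w_t)$, and actions may be repeated.

Following (A1) and (A2) of [1], the noise modes are drawn independently given $(x,q)$. We take their law $\mathbb P[w|x,q]$ to be the same at every step, as in the example of [1]. Let $K(y|x,q,v)$ be the resulting law of a reading.

A *history* is a sequence $\psi=((v_1,y_1),\dots,(v_t,y_t))$, and $\psi\sigma$ denotes $\psi$ followed by $\sigma$. Put

$$L_x(\psi)=\sum_q\mathbb P[q|x]\prod_{i=1}^tK(y_i|x,q,v_i),\qquad p_\rho(\psi)=\sum_x\mathbb P[x]L_x(\psi).\tag{1}$$

We write $p$ when the prior is understood. A state, or a state-fault pair, is *compatible* with $\psi$ if it gives $\psi$ positive likelihood. Let $S(\psi)$ be the set of compatible states and $h(\psi)$ its prior mass. The rewards (4)–(6) of [1] are

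$$\begin{aligned}
f_{\rm I}(\psi)&=1-h(\psi),\\
f_{\rm II}(\psi)&=1-\sum_{x\in S(\psi)}\mathbb P[x]L_x(\psi),\\
f_{\rm III}(\psi)&=1-\sum_{(x,q)\text{ compatible}}\rho(x,q)\prod_{i=1}^tK(y_i|x,q,v_i).
\end{aligned}$$

A deterministic policy $\pi$ is a decision tree whose nodes are histories. Its value is $F_i(\pi)=\sum_\sigma p(\sigma)f_i(\sigma)$, summed over its leaves. Randomized policies are mixtures of deterministic ones, so it suffices to prove our bounds for the latter.

**Problem 1** (Noisy Bayesian Active Diagnosis [1])**.** *Given $T\ge1$, maximize $F_i(\pi)$ over policies that take at most $T$ actions.*

## IV. Preliminaries

**Definition 1** (Greedy Policy [3])**.** *The marginal benefit of $v$ at a history with $p(\psi)>0$ is*

$$\Delta_i(v|\psi)=\sum_y\frac{p(\psi(v,y))}{p(\psi)}\bigl(f_i(\psi(v,y))-f_i(\psi)\bigr).$$

*A greedy policy $g_\ell$ for $f_i$ takes $\ell$ actions, each maximizing the current marginal benefit. Ties are broken arbitrarily.*

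**Definition 2** (Impurity, or Policy Gibbs Error [5])**.** *The impurity of a policy is*

$$H_\rho(\pi)=1-\sum_{\sigma\text{ leaf of }\pi}p_\rho(\sigma)^2\ \ge0.$$

*We write $H_\rho(v)$ for the policy that takes the single action $v$.*

The next two constants are needed only for $f_{\rm I}$.

**Definition 3** (Likelihood Factors)**.** *With maxima restricted to positive denominators,*

$$\zeta_{\rm I}=\max_{|\psi|\le T+1}\frac{h(\psi)}{p(\psi)},\qquad \lambda=\max_{x,\ |\psi|\le T}\frac1{L_x(\psi)}.$$

In [1], the first maximum runs over lengths $2,\dots,T+1$. The value is the same, because $h(\psi)\le\sum_yh(\psi(v,y))$ and $p(\psi)=\sum_yp(\psi(v,y))$. For uniformly distributed fault and noise modes, $\lambda\le|\mathcal Q||\mathcal W|^T$.

## V. Greedy Noisy Bayesian Active Diagnosis

### A. Overview

Table I compares the statements of [1] with our results. The guarantees are proved in the appendix, and the counterexample is given in Section VI.

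TABLE I: Greedy approximation factors.

| Reward | Stated in [1] | This paper |
|---|---|---|
| $f_{\rm I}$ | $1-e^{-1/\zeta_{\rm I}}$ | False (Theorem 2); corrected in Theorem 3 |
| $f_{\rm II}$ | $1-e^{-1/\zeta_{\rm II}}$ | $1-e^{-1}$ (Theorem 1) |
| $f_{\rm III}$ | $1-e^{-1}$ | $1-e^{-1}$ (Theorem 1) |

*1) Reward Functions:* Incompatible terms have zero likelihood, so including them in the sums defining $f_{\rm II}$ and $f_{\rm III}$ changes nothing. Hence

$$f_{\rm II}=f_{\rm III}=1-p,\qquad F_{\rm II}=F_{\rm III}=H_\rho.\tag{2}$$

*2) The Greedy Policy:* Let $\rho_\psi$ be the posterior of $(x,q)$ given $\psi$. Substituting (2) in Definition 1 gives

$$\Delta_{\rm II}(v|\psi)=\Delta_{\rm III}(v|\psi)=p(\psi)\,H_{\rho_\psi}(v).\tag{3}$$

For these rewards, the greedy policy therefore takes an action of largest impurity under the current posterior.

### B. Theoretical Analysis

*1) Reward Functions $f_{\rm II}$ and $f_{\rm III}$:*

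**Theorem 1.** *Let $i\in\{{\rm II},{\rm III}\}$ and $\ell\ge1$. For every prior, every greedy policy $g_\ell$ and every policy $\pi$ taking at most $T$ actions,*

$$F_i(g_\ell)\ge\bigl(1-(1-1/T)^\ell\bigr)F_i(\pi).$$

*In particular, $F_i(g_T)>(1-e^{-1})F_i(\pi)$ whenever $F_i(\pi)>0$.*

Since $\zeta_{\rm II}\ge1$, this contains [1, Thms. 3 and 4]. The strict inequalities there necessarily presuppose a positive optimum.

**Remark 1.** Theorem 3 of [1] is stated for $f_{\rm II}$ as defined above. Lemma 2 of [1] identifies this function with a group-based reward that equals $f_{\rm I}$ in the absence of stochastic noise. By (2), the two functions differ in general. For the group-based one, the guarantee fails by the next theorem.

*2) Reward Function $f_{\rm I}$:*

**Theorem 2.** *For every $T\ge2$ and $0<\varepsilon<1$, there is an instance with two equally likely fault modes independent of the state, no stochastic noise and $\zeta_{\rm I}\le2$, in which the optimum is at least $1/2$ and every greedy policy has $F_{\rm I}(g_T)\le2\varepsilon$.*

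Thus both assertions of [1, Thm. 2] fail. The obstruction is that readings can jointly eliminate a state that none eliminates alone. The following assumption excludes this.

(A3) $\quad S(\psi\sigma)=S(\psi)\cap S(\sigma)$ whenever $p(\psi\sigma)>0$.

**Theorem 3.** *Under (A3), every greedy policy $g_T$ for $f_{\rm I}$ and every policy $\pi$ taking at most $T$ actions satisfy*

$$F_{\rm I}(g_T)\ge\max\Bigl\{1-e^{-1/\lambda},\ \tfrac12\bigl(1-e^{-2/\zeta_{\rm I}}\bigr)\Bigr\}F_{\rm I}(\pi),$$

*with strict inequality if $F_{\rm I}(\pi)>0$.*

The first term gives the factor $1-e^{-1/(|\mathcal Q||\mathcal W|^T)}$ stated in [1] for uniform fault and noise modes. The second is smaller than $1-e^{-1/\zeta_{\rm I}}$ but agrees with it to first order in $1/\zeta_{\rm I}$.

*3) Special Cases:*

*Stochastic Noise Only.* If $|\mathcal Q|=1$, then $L_x(\psi\sigma)=L_x(\psi)L_x(\sigma)$, so (A3) holds.

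*Inverted Binary Sensors.* Suppose that $q$ only specifies which of some noise-free binary sensors are inverted, as in the experiment of [1]. Then (A3) may fail, but the greedy policy for $f_{\rm I}$ still attains the factor $1-e^{-(T-1)/(\lambda T)}$ (see Appendix B).

## VI. Illustrative Example

We prove Theorem 2 using the voltmeter of Section II. The state is $x=(u,r)$, and $u,r,q$ are independent. The sign $u$ and the lead orientation $q$ are uniform on $\{-1,1\}$. The index $r$ equals $0$ with probability $1-\varepsilon$ and is otherwise uniform on $\{1,\dots,T-1\}$. The actions have the following readings.

| Action | Reference | Signal | Probe $j$, for $1\le j<T$ |
|---|---|---|---|
| Reading | $q$ | $qu$ | $q\cdot\mathbf 1[r=j]$ |

Every positive $L_x(\psi)$ is at least $1/2$, so $\zeta_{\rm I}\le2$. Measuring the reference and the signal determines $u$ and earns $1/2$.

Now follow a greedy policy on the event $r=0$. Suppose it has used only probes so far, all of which have read $0$. For every compatible state, either reading of the reference or of the signal can be explained by a suitable $q$, and this choice does not affect the earlier zeros. Both actions therefore have benefit $0$, as does a repeated probe. An unused probe has positive benefit.

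The greedy policy consequently spends $T-1$ steps on the probes, and its last action eliminates nothing. Its reward on the event $r=0$ is $\varepsilon$. Hence

$$F_{\rm I}(g_T)\le(1-\varepsilon)\varepsilon+\varepsilon\le2\varepsilon.\qquad∎$$

The same failure occurs with binary sensors and exactly the Type 1 (inverted) and Type 2 (stuck) faults of [1]. Keep $r$ and the probes, and let $u,q_1,q_2$ be independent fair bits, with fault mode $(q_1,q_2)$. Replace the reference and the signal by actions $e_1,e_2$. Four sensors have the healthy readings

$$\mathbf 1[v=e_1],\qquad\mathbf 1[v=e_2],\qquad u,\qquad\mathbf 1[v\text{ is probe }r].$$

Sensor $k\in\{1,2\}$ is stuck at $0$ if $q_k=1$, and sensor 3 is inverted if $q_1\ne q_2$.

Together, $e_1$ and $e_2$ reveal $u$, and they say nothing about $r$. While some $e_k$ is unused, toggling both $u$ and $q_k$ preserves all readings, so both values of $u$ stay compatible. The preceding argument thus applies with $\zeta_{\rm I}\le4$. For $\varepsilon=1/20$, the greedy ratio is at most $0.2<1-e^{-1/4}$.

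## VII. Conclusions

The two likelihood-weighted rewards of [1] coincide, and their greedy guarantee follows from elementary properties of Gini impurity. The unweighted reward admits no positive guarantee depending only on $\zeta_{\rm I}$ and $T$. We have not decided whether the exact factor $1-e^{-1/\zeta_{\rm I}}$ holds under (A3), or for binary sensors that fail independently.

## Appendix

### A. Proof of Theorem 1

For an action $v$, let $c_y$ be the probability of reading $y$ and $\rho_y$ the resulting posterior, omitting readings with $c_y=0$. Then $\rho=\sum_yc_y\rho_y$ and $H_\rho(v)=1-\sum_yc_y^2$.

If a policy $\pi$ takes $v$ and continues with $\pi_y$ after reading $y$, its leaves have probabilities $c_y\,p_{\rho_y}(\sigma)$. Therefore

$$H_\rho(\pi)=H_\rho(v)+\sum_yc_y^2H_{\rho_y}(\pi_y).\tag{4}$$

**Lemma 1.** *For every action $v$ and every policy $\pi$, whatever its first action,*

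$$\sum_yc_yH_{\rho_y}(\pi)\ \le\ H_\rho(\pi)\ \le\ H_\rho(v)+\sum_yc_y^2H_{\rho_y}(\pi).\tag{5}$$

*Proof.* For a leaf $\sigma$ of $\pi$, put $r_y=p_{\rho_y}(\sigma)\ge0$. Since (1) is linear in the prior, $p_\rho(\sigma)=\sum_yc_yr_y$. Convexity and the nonnegativity of cross terms give

$$\sum_yc_yr_y^2\ \ge\ \Bigl(\sum_yc_yr_y\Bigr)^2\ \ge\ \sum_yc_y^2r_y^2.$$

Sum over $\sigma$ and subtract from $1$. ∎

*Proof of Theorem 1.* Put $\delta=\max_vH_\rho(v)$.

*Step 1: A policy $\pi$ taking at most $T$ actions has $H_\rho(\pi)\le T\delta$.* We induct on $T$. The empty policy has impurity $0$. Otherwise, decompose $\pi$ as in (4). Apply the left side of (5) to $\pi_y$ and keep only the term indexed by $y$:

$$c_yH_{\rho_y}(\pi_y)\le H_\rho(\pi_y)\le(T-1)\delta.$$

Then (4) gives $H_\rho(\pi)\le\delta+\sum_yc_y(T-1)\delta=T\delta$.

*Step 2: $H_\rho(g_\ell)\ge\alpha_\ell H_\rho(\pi)$, where $\alpha_\ell=1-(1-1/T)^\ell$.* We induct on $\ell$ for all priors at once, starting from $\alpha_0=0$. By (3), $g_{\ell+1}$ begins with an action of impurity $\delta$ and continues, after reading $y$, with an $\ell$-step greedy policy for $\rho_y$. Hence

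$$\begin{aligned}
H_\rho(g_{\ell+1})&\ge\delta+\alpha_\ell\sum_yc_y^2H_{\rho_y}(\pi)&&\text{by (4) and induction,}\\
&\ge\delta+\alpha_\ell\bigl(H_\rho(\pi)-\delta\bigr)&&\text{by the right side of (5),}\\
&\ge\Bigl(\alpha_\ell+\frac{1-\alpha_\ell}{T}\Bigr)H_\rho(\pi)=\alpha_{\ell+1}H_\rho(\pi)&&\text{by Step 1.}
\end{aligned}$$

The theorem follows from (2) and $(1-1/T)^T<e^{-1}$. ∎

**Remark 2.** Propositions 4–7 of [1] are by-products. Equation (3) shows that the marginal benefits are nonnegative. The left side of (5), for the prior $\rho_\psi$ and a one-action policy, shows that a further reading cannot increase them.

### B. Proof of Theorem 3

The greedy policy is optimal for $T=1$, so let $T\ge2$. By (1), deleting pairs from a history cannot decrease $L_x$, $p$ or $h$.

Let $V_t$ be the value of the first $t<T$ greedy steps, and let $\mathbb E$ average over their history $\psi$. Put

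$$G(\psi)=\max_v\Delta_{\rm I}(v|\psi),\qquad\Gamma(\psi)=\sum_{\sigma\text{ leaf of }\pi}\frac{p(\psi\sigma)}{p(\psi)}\bigl(h(\psi)-h(\psi\sigma)\bigr)\in[0,1].$$

As in [3], we run $\pi$ from its root after the greedy steps. Its own history $\sigma$ still has marginal law $p(\sigma)$, and $h(\psi\sigma)\le h(\sigma)$. Thus

$$F_{\rm I}(\pi)-V_t\le\mathbb E\,\Gamma,\qquad V_{t+1}-V_t=\mathbb E\,G,\qquad V_t=\mathbb E\,(1-h).\tag{6}$$

Fix $\psi$. We treat the two bounds together by choosing either

$$\kappa=\lambda,\quad m(\tau)=\sum_{x\in S(\psi)}\mathbb P[x]L_x(\tau),\qquad\text{or}\qquad\kappa=\zeta_{\rm I},\quad m(\tau)=p(\tau).$$

In both cases, Definition 3 and the deletion property give, for $|\tau|\le T$,

$$h(\tau)\le\kappa p(\tau),\qquad p(\psi\tau)\le m(\tau),\qquad h(\psi\tau)\le\kappa m(\tau).\tag{7}$$

For an internal node $\sigma$ of $\pi$ and an outgoing edge $o=(\pi(\sigma),y)$, set

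$$a=p(\psi\sigma o),\quad b=h(\psi\sigma)-h(\psi\sigma o),\qquad A=p(\psi o),\quad B=h(\psi)-h(\psi o).$$

Telescoping along the paths of $\pi$ gives $p(\psi)\Gamma(\psi)=\sum_{\sigma,o}ab$. At each node, $\sum_oAB\le p(\psi)G(\psi)$.

A state counted in $b$ is compatible with $\psi\sigma o'$ for another edge $o'$ leaving $\sigma$. So (7) yields

$$\kappa a+b\le\kappa m(\sigma o)+\kappa\sum_{o'\ne o}m(\sigma o')=\kappa m(\sigma).$$

We always have $a\le A$. If $a>0$, then (A3) gives

$$b=\mathbb P[S(\psi\sigma)\setminus S(o)]\le\mathbb P[S(\psi)\setminus S(o)]=B.$$

Also $h(\psi)\le\kappa A+B$ by (7). Hence every edge satisfies

$$h(\psi)\,ab\le(\kappa A+B)\,ab\le(\kappa a+b)\,AB\le\kappa\,m(\sigma)AB.$$

The internal nodes lie on at most $T$ levels, each of total $m$-mass at most $m(\emptyset)$. Summing over edges and dividing by $p(\psi)$ gives

$$h(\psi)\Gamma(\psi)\le\kappa T\,m(\emptyset)\,G(\psi).$$

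For the first choice, $m(\emptyset)=h(\psi)$, so $\Gamma\le\lambda TG$. For the second, $m(\emptyset)=1$, so $\Gamma\le h\Gamma+1-h\le\zeta_{\rm I}TG+1-h$. By (6), we obtain $M-V_t\le k(V_{t+1}-V_t)$ for both

$$(M,k)=\bigl(F_{\rm I}(\pi),\ \lambda T\bigr)\qquad\text{and}\qquad(M,k)=\bigl(F_{\rm I}(\pi)/2,\ \zeta_{\rm I}T/2\bigr).$$

Equivalently, $M-V_{t+1}\le(1-1/k)(M-V_t)$. Since $k\ge1$ and $V_0=0$, we get $V_T\ge(1-(1-1/k)^T)M$. The theorem follows from $(1-1/k)^T<e^{-T/k}$. ∎

*Inverted binary sensors.* Assumption (A3) was used only to obtain $b\le B$. In the second special case of Section V, the first reading determines $q$ for each compatible $x$. If $\psi$ is nonempty, a state counted in $b$ therefore gives $o$ probability zero under its only possible fault mode, and so it is also counted in $B$. The recursion then holds for $1\le t<T$, and $V_1\ge0$ yields the factor $1-e^{-(T-1)/(\lambda T)}$. ∎
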